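# Exact moment conditions for model selection by cross-validation in an expectile linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear expectile model, cross-validation with a dominating validation set has been shown to select the true model when the errors have a finite variance. The expectile itself only requires a finite mean. We determine how far the variance assumption can be lowered, for unpenalized fits and a fixed number of bounded covariates. The score is averaged over $B$ random splits with $m$ training observations, where $m$ and $B$ are deterministic, $m\to\infty$, $m/n\to0$ and $\log B=o(m)$. For every expectile index $\tau\ne1/2$ and every $q\in[1,2)$, no choice of $m$ and $B$ is consistent for all such designs and all errors with a finite moment of order $q$. If the error distribution function is also $\alpha$-Hölder near zero, this consistency holds if and only if
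$$m=O(n^{2-2/q})\qquad\text{and}\qquad \min(Bm,n)=O\big(m^{2\alpha q/(2+2\alpha-q)}\big).$$
For a density bounded near zero, the critical moment is therefore $4/3$ with one split and $8/5$ when $B\ge n/m$. Least squares with one split only needs $q>1$. We also characterize the error laws without an atom at zero for which every single split with a dominating validation set is consistent.

**Keywords:** cross-validation; expectile estimation; model selection; infinite variance.

## 1 Introduction

Cross-validation (CV) can identify a linear model provided that most of the observations are used for validation. Shao (1993) proved this for least squares, with scores averaged over many splits. Yang (2007) treated a single split and general regression procedures, assuming bounded error variances. Lei (2025) gives a strengthened version of that result and a recent review. For quantile regression, consistency of a single split was obtained by Kim et al. (2025). Model selection under infinite variance has been studied in other settings, notably by Knight (1989) for Akaike's criterion in autoregressions.

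Expectile regression, due to Newey and Powell (1987), replaces the squared loss by an asymmetric quadratic loss of index $\tau$. Bousselmi and Ciuperca (2026) fit every submodel by this method on a training set of size $m$ and minimize the expectile loss on the other $n-m$ observations. In fixed dimension, their Theorem 3.1 states that this selects the true model if $m\to\infty$, $m/n\to0$ and the errors have a finite variance. It is natural to expect that the last condition can be relaxed. Sample expectiles are consistent under a finite mean. If the distribution function is continuous at the expectile, they also have the same kind of stable limits as sample means (Holzmann and Klar, 2016).

We show that for $\tau\neq1/2$ the variance cannot be replaced by any lower moment, however the deterministic training size is chosen. Repeating the split does not help. The obstruction is the change of curvature of the loss at zero. A large training error displaces the fit, which changes the weights of the observations whose errors are close to zero. Under the new weights, an irrelevant variable can be useful on the training set and on the validation set at the same time. A large validation set then confirms the wrong choice. This mechanism is absent for least squares.

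Its strength depends on the mass of the errors near zero. For each moment order $q\in[1,2)$ and each Hölder exponent at zero, we find exactly which training sizes and numbers of splits are consistent on bounded designs. We then give a necessary and sufficient tail condition under which the split condition of Bousselmi and Ciuperca can be kept unchanged. We are not aware of earlier results on CV selection in expectile models with infinite variance.

Section 2 gives the model and the assumptions. The results are stated in Section 3 and discussed in Section 4. All proofs are in Section 5.

## 2 Model and methods

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mu_{\min}$ for the smallest eigenvalue. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Consider the model
$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
where $p$ and $\beta^*\in\mathbb R^p$ are fixed. The true model is $\mathcal M^*=\{j:\beta_j^*\ne0\}$. For $\tau\in(0,1)$, put
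$$h(x)=2|\tau-\mathbb 1_{x<0}|,\qquad g(x)=h(x)x,\qquad \rho(x)=h(x)x^2/2 .$$
Thus $\rho$ is the expectile loss and $g=\rho'$.

A *scheme* is a deterministic sequence $(m,B)=(m_n,B_n)$. We draw $B$ training sets $\mathcal A_1,\dots,\mathcal A_B$ of size $m$, uniformly, independently of each other and of the errors. The validation set $\mathcal V_b$ is the complement of $\mathcal A_b$ and has size $N=n-m$.

For $\mathcal M\subseteq\{1,\dots,p\}$, let $\widehat\beta_{b,\mathcal M}$ minimize $\sum_{i\in\mathcal A_b}\rho(Y_i-X_i^\top\beta)$ over the vectors supported on $\mathcal M$. Define
$$CVS(\mathcal M)=\frac1{BN}\sum_{b=1}^B\sum_{i\in\mathcal V_b}\rho\big(Y_i-X_i^\top\widehat\beta_{b,\mathcal M}\big),\qquad \widehat{\mathcal M}_n=\mathop{\rm arg\,min}_{\mathcal M}CVS(\mathcal M).$$
Ties are broken by any measurable rule. For $B=1$ this is the CV expectile estimator of Bousselmi and Ciuperca (2026). The training sets together contain at most
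$$L=\min(Bm,n)$$
distinct observations.

We use the following assumptions.

**(H1)** The errors are i.i.d. with law $F$, and $\mathbb E|\varepsilon|<\infty$, $\mathbb E[g(\varepsilon)]=0$, $\mathbb P[\varepsilon=0]=0$.

**(H2)** The design $(X_i)_{i\ge1}$ is deterministic and bounded. The matrix $\Sigma_n=n^{-1}\sum_{i\le n}X_iX_i^\top$ satisfies $\mu_{\min}(\Sigma_n)\ge m_0>0$ for large $n$.

**(H3)** $m\to\infty$, $N/m\to\infty$ and $\log B=o(m)$.

Assumption (H2) combines (A2) and (A8) of Bousselmi and Ciuperca. For $B=1$, (H3) is their (A4). The bound on $B$ ensures that all training Gram matrices are invertible with high probability. Their identifiability condition (A3) follows almost surely from (H1) and (H2), by strong convexity and the law of large numbers.

A scheme is *consistent for $F$* if $\mathbb P[\widehat{\mathcal M}_n=\mathcal M^*]\to1$ for every $p$, every $\beta^*$ and every design satisfying (H2). It is *consistent on a class* of laws if it is consistent for each member. No uniformity over the class is required.

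## 3 Asymptotic behavior of the CV model estimator

### 3.1 Case of a finite moment of order $q<2$

For $1\le q<2$, let $\mathcal F_q$ be the class of laws satisfying (H1) and $\mathbb E|\varepsilon|^q<\infty$. For $0<\alpha\le1$, let $\mathcal F_{q,\alpha}$ consist of the laws in $\mathcal F_q$ whose distribution function is $\alpha$-Hölder on a neighborhood of zero. The case $\alpha=1$ means a density bounded near zero.

**Theorem 3.1.** *Let $\tau\ne1/2$, $1\le q<2$ and $0<\alpha\le1$. A scheme satisfying (H3) is consistent on $\mathcal F_{q,\alpha}$ if and only if*
$$m=O(n^{2-2/q})\tag{1}$$
*and*
$$L=O(m^\theta),\qquad\text{where }\ \theta=\frac{2\alpha q}{2+2\alpha-q}.\tag{2}$$

If either condition fails, the proof gives one fixed law and a periodic design for which the probability of a wrong selection does not tend to zero. Since $L\ge m$, condition (2) cannot hold when $\theta<1$.

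**Corollary 3.1.** *Let $\tau\ne1/2$, $1\le q<2$ and $0<\alpha\le 1$, and consider schemes satisfying (H3).*

*(i) Some scheme is consistent on $\mathcal F_{q,\alpha}$ if and only if $q\ge\frac{2+2\alpha}{1+2\alpha}$. In that case one split suffices.*

*(ii) Some scheme with $B\ge n/m$ is consistent on $\mathcal F_{q,\alpha}$ if and only if $q\ge\frac{2+6\alpha}{1+4\alpha}$.*

*(iii) No scheme is consistent on $\mathcal F_q$.*

For $\alpha=1$, the thresholds in (i) and (ii) are $4/3$ and $8/5$. They do not depend on how close $\tau$ is to $1/2$. The next result shows that the obstructions in (i) and (iii) are due to the asymmetry of the loss.

**Proposition 3.1.** *Let $\tau=1/2$ and $1\le q<2$. A scheme with $B=1$ satisfying (H3) is consistent on $\mathcal F_q$ if and only if (1) holds. Such a scheme exists for every $q>1$.*

**Remark 3.1.** Instead of averaging the scores, one can let each split vote for a model. If one split is consistent, the expected proportion of wrong votes tends to zero, so voting is consistent for any $B$. This is the argument of Yang (2007, Theorem 2). Take $\tau\neq 1/2$, $4/3\le q<8/5$, $m=\lfloor n^{2-2/q}\rfloor$ and $B=\lceil n/m\rceil$. Then voting is consistent on $\mathcal F_{q,1}$, while averaging over the same splits is not. Yang conjectured, for squared loss and bounded variances, that the two rules are generally consistent together. That equivalence does not extend to the present setting.

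### 3.2 Case of a given error distribution

We now keep the original split condition and ask which error laws it can accommodate.

**Theorem 3.2.** *Let $\tau\in(0,1)$ and let $F$ satisfy (H1). All schemes with $B=1$ satisfying (H3) are consistent for $F$ if and only if*
$$\limsup_{x\to\infty}\ \frac{\mathbb E\min(\varepsilon^2,\,x|\varepsilon|)}{\mathbb E\min(\varepsilon^2,\,x^2)}<\infty .\tag{3}$$

**Remark 3.2.** Condition (3) holds when the variance is finite. By Karamata's theorem, it also holds when $\mathbb P[|\varepsilon|>x]$ is regularly varying with index $-a$ for some $a>1$, and it fails for $a=1$. It therefore covers suitably centered Student, Pareto and stable errors with tail index above one. The laws that defeat a single split in Theorem 3.1 necessarily violate (3).

## 4 Conclusion

For $\tau\ne1/2$, two is the smallest moment order that guarantees consistency of the CV expectile estimator under (H1)–(H3). Lower orders require more information on the errors. Under the tail condition (3), one split remains consistent with no new restriction on its size. Under a Hölder condition at zero, the exact restrictions are (1) and (2). For a given training size, increasing the number of splits never relaxes these restrictions and can make them fail.

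The positive results assume a bounded design. The negative results concern schemes fixed in advance, and the unfavorable law may depend on the scheme. Data-dependent split sizes, penalized fits and growing dimension are not treated here.

## 5 Proofs of main results

### 5.1 Preliminary results

Let $(\mathcal A,\mathcal V)$ denote a generic split. If $Z$ is a quantity attached to a split, $\langle Z\rangle$ denotes its average over the $B$ splits. For $Z\ge0$, Markov's inequality gives $\langle Z\rangle=O_{\mathbb P}(\mathbb EZ)$.

Write $\mathrm{av}_I$ for the average over $i\in I$, and put $\xi_i=g(\varepsilon_i)$. Define
$$\ell_I(\delta)=\mathrm{av}_I\big[\rho(\varepsilon_i-X_i^\top\delta)-\rho(\varepsilon_i)\big],\qquad W_I=\mathrm{av}_I[\xi_iX_i]=-\nabla\ell_I(0),$$
$$H_I(\delta,\delta')=\int_0^1\mathrm{av}_I\Big[h\big(\varepsilon_i-X_i^\top(\delta+u(\delta'-\delta))\big)X_iX_i^\top\Big]\,du .$$
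Then $\nabla\ell_I(\delta')-\nabla\ell_I(\delta)=H_I(\delta,\delta')(\delta'-\delta)$.

For uniformly bounded functions $f_i$ and $I\in\{\mathcal A,\mathcal V\}$, the inequalities of Hoeffding (1963), for independent variables and for sampling without replacement, give
$$\mathbb P\Big[\Big|\mathrm{av}_If_i(\varepsilon_i)-\frac1n\sum_{i\le n}\mathbb Ef_i(\varepsilon_i)\Big|>u\Big]\le4e^{-cmu^2}.\tag{4}$$
Call a split *regular* if $\mu_{\min}(\mathrm{av}_I[X_iX_i^\top])\ge m_0/2$ for $I=\mathcal A$ and $I=\mathcal V$. By (4) and (H3), all $B$ splits are regular with probability tending to one. On a regular split,
$$c\|\delta'-\delta\|^2\le\ell_I(\delta')-\ell_I(\delta)-\nabla\ell_I(\delta)^\top(\delta'-\delta)\le C\|\delta'-\delta\|^2.\tag{5}$$

For a model $\mathcal M$, let $\delta_{\mathcal M}$ be its training estimator minus $\beta^*$. Put
$$\delta_*=\delta_{\mathcal M^*},\qquad \Delta=\delta_{\mathcal M}-\delta_*,\qquad D=\ell_{\mathcal V}(\delta_{\mathcal M})-\ell_{\mathcal V}(\delta_*).$$
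Then $CVS(\mathcal M)-CVS(\mathcal M^*)=\langle D\rangle$.

Consider a regular split. If $\mathcal M\supseteq\mathcal M^*$, then $\ell_{\mathcal A}(\delta_{\mathcal M})\le0$, and (5) yields
$$\|\delta_{\mathcal M}\|\le C\|W_{\mathcal A}\|,\qquad |D|\le C\big(\|W_{\mathcal A}\|^2+\|W_{\mathcal V}\|^2\big).\tag{6}$$
If $\mathcal M\not\supseteq\mathcal M^*$, then $\|\delta_{\mathcal M}\|\ge\min_{j\in\mathcal M^*}|\beta_j^*|$, and (5) yields
$$D\ge c-C\big(\|W_{\mathcal A}\|^2+\|W_{\mathcal V}\|^2\big).\tag{7}$$

Assumptions (H1)–(H3) are in force in the next three lemmas. Let $\omega(u)=\mathbb P[|\varepsilon|\le u]$.

**Lemma 5.1.** *Let $\mathcal M\supsetneq\mathcal M^*$. There are deterministic vectors $v=v_n$ with $1\le\|v\|\le C$, and variables $\gamma\ge0$ with $\mathbb E\gamma^k=O(m^{-k/2})$ for every $k>0$, such that on a regular split*
$$D\ge c\,(v^\top W_{\mathcal A})^2-CG^2,\qquad G=\|W_{\mathcal V}\|+\|W_{\mathcal A}\|\big(\gamma+|1-2\tau|\,\omega(C\|W_{\mathcal A}\|)\big).$$

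*Proof.* Put $\bar H=\mathbb E[h(\varepsilon)]\,\Sigma_n$ and
$$\gamma=\sum_{I\in\{\mathcal A,\mathcal V\}}\Big(\|H_I(0,0)-\bar H\|+\sup_u\big|\mathrm{av}_I\mathbb 1_{|\varepsilon_i|\le u}-\omega(u)\big|\Big).$$
The moment bounds follow from (4) and the Dvoretzky–Kiefer–Wolfowitz inequality.

We have $|h(e-u)-h(e)|\le2|1-2\tau|\,\mathbb 1_{|e|\le|u|}$. By (6), the matrices $H_{\mathcal A}(0,\delta_*)$, $H_{\mathcal V}(0,\delta_*)$ and $H_{\mathcal A}(\delta_*,\delta_{\mathcal M})$ are therefore within $C(\gamma+|1-2\tau|\,\omega(C\|W_{\mathcal A}\|))$ of $\bar H$.

The gradients of $\ell_{\mathcal A}$ at $\delta_*$ and $\delta_{\mathcal M}$ both vanish on the coordinates in $\mathcal M^*$. Hence $\delta_*^\top H_{\mathcal A}(\delta_*,\delta_{\mathcal M})\Delta=0$, and
$$\nabla\ell_{\mathcal V}(\delta_*)^\top\Delta=-W_{\mathcal V}^\top\Delta+\delta_*^\top\big(H_{\mathcal V}(0,\delta_*)-H_{\mathcal A}(\delta_*,\delta_{\mathcal M})\big)\Delta\ \ge\ -CG\|\Delta\|.$$
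With (5), this gives $D\ge c\|\Delta\|^2-CG^2$.

Fix $j\in\mathcal M\setminus\mathcal M^*$. Let $v$ be supported on $\mathcal M^*\cup\{j\}$, with $v_j=1$ and $(\Sigma_nv)_{\mathcal M^*}=0$. Then
$$0=v^\top\nabla\ell_{\mathcal A}(\delta_{\mathcal M})=-v^\top W_{\mathcal A}+v^\top\big(H_{\mathcal A}(0,\delta_*)-\bar H\big)\delta_*+v^\top H_{\mathcal A}(\delta_*,\delta_{\mathcal M})\Delta .$$
Thus $|v^\top W_{\mathcal A}|\le C(G+\|\Delta\|)$, and the lemma follows. ∎

Let $U(x)=\mathbb E\min(\xi^2,x^2)$.

**Lemma 5.2.** *If the numbers $z_i$ satisfy $|z_i|\le C$ and $\sum_{i\le k}z_i^2\ge ck$, then for $x\ge1$,*
$$\mathbb P\Big[\Big|\sum_{i\le k}z_i\xi_i\Big|\le x\Big]\le\frac{Cx}{\sqrt{kU(x)}}.$$

*Proof.* We use the inequality of Esseen (1968). For independent variables $Z_i$ with independent copies $Z_i'$, and any interval of length $\lambda$, the probability that $\sum Z_i$ lies in the interval is at most
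$$C\Big(\sum_i\mathbb E\min\big((Z_i-Z_i')^2/\lambda^2,\,1\big)\Big)^{-1/2}.$$
This gives the claim with $\widetilde U(x)=\mathbb E\min((\xi-\xi')^2,x^2)$ in place of $U(x)$.

Choose $K$ with $\mathbb P[|\xi'|\le K]\ge1/2$. Considering the event $\{|\xi|>2K,\ |\xi'|\le K\}$ gives $U(x)\le4K^2+8\widetilde U(x)$. By (H1), $\xi$ is not degenerate, so $\widetilde U(x)\ge\widetilde U(1)>0$. Hence $U\le C\widetilde U$ on $[1,\infty)$. ∎

**Lemma 5.3.** *If $F\in\mathcal F_q$ and $r\ge2$, then*
$$\langle\|W_{\mathcal A}\|^r\rangle=o_{\mathbb P}(m^{1-r}L^{r/q-1}),\qquad \langle\|W_{\mathcal V}\|^2\rangle=o_{\mathbb P}(n^{2/q-2}).$$

*Proof.* Condition on the splits. Put $u=L^{1/q}$ and $\bar\xi_i=\xi_i\mathbb 1_{|\xi_i|\le u}$. Since $L\,\mathbb P[|\xi|>u]\to0$, we have $\bar\xi_i=\xi_i$ on all training sets with probability tending to one.

By dominated convergence, $|\mathbb E\bar\xi|=o(u/L)$ and $\mathbb E|\bar\xi|^k=o(u^k/L)$ for $k\ge2$. Rosenthal's inequality gives
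$$\mathbb E\|\mathrm{av}_{\mathcal A}[\bar\xi_iX_i]\|^r\le C\Big(|\mathbb E\bar\xi|^r+m^{1-r}\mathbb E|\bar\xi|^r+(\mathbb E\bar\xi^2/m)^{r/2}\Big).$$
The three terms are $o((u/m)^r)$ multiplied by $(m/L)^r$, $m/L$ and $(m/L)^{r/2}$ respectively. Since $m\le L$, the first assertion follows.

The same argument for the single set $\{1,\dots,n\}$ gives $\|W_{\{1,\dots,n\}}\|^2=o_{\mathbb P}(n^{2/q-2})$. Now $NW_{\mathcal V}=nW_{\{1,\dots,n\}}-mW_{\mathcal A}$, and $(m/N)^2\langle\|W_{\mathcal A}\|^2\rangle=o_{\mathbb P}(mn^{2/q-3})$. This proves the second assertion. ∎

### 5.2 Proof of Theorem 3.1: sufficiency

Assume (1) and (2), and let $F\in\mathcal F_{q,\alpha}$. Lemma 5.3 gives
$$m\langle\|W_{\mathcal V}\|^2\rangle=o_{\mathbb P}(1),\qquad m\langle\|W_{\mathcal A}\|^{2+2\alpha}\rangle=o_{\mathbb P}\big(m^{-2\alpha}L^{(2+2\alpha)/q-1}\big)=o_{\mathbb P}(1).\tag{8}$$
By Jensen's inequality, $\langle\|W_{\mathcal A}\|^2\rangle=o_{\mathbb P}(1)$. Relation (7) therefore excludes every $\mathcal M\not\supseteq\mathcal M^*$ with probability tending to one.

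Let $\mathcal M\supsetneq\mathcal M^*$. We have $\omega(u)\le Cu^\alpha$ for all $u\ge0$, so Young's inequality gives
$$G^2\le C\big(\|W_{\mathcal V}\|^2+\|W_{\mathcal A}\|^{2+2\alpha}+\gamma^{2+2/\alpha}\big).$$
By (8) and the moment bound on $\gamma$, it follows that $m\langle G^2\rangle=o_{\mathbb P}(1)$.

Fix $\eta>0$ and apply Lemma 5.2 conditionally on a regular split, with $z_i=v^\top X_i$ and $x=\eta\sqrt m$. This gives
$$\mathbb P\big[m(v^\top W_{\mathcal A})^2\le\eta^2\big]\le C\eta+o(1).$$
By Markov's inequality, this event occurs for at least half of the splits with probability at most $2C\eta+o(1)$. Otherwise $m\langle(v^\top W_{\mathcal A})^2\rangle\ge\eta^2/2$. Lemma 5.1 now yields
$$\limsup_n\mathbb P[\langle D\rangle\le0]\le2C\eta.$$
Since $\eta$ is arbitrary and there are finitely many models, the scheme is consistent. ∎

### 5.3 Proof of Theorem 3.1: necessity

Changing the signs of $Y_i$, $\beta^*$ and $\varepsilon_i$ exchanges $\tau$ and $1-\tau$. We may therefore assume $\tau<1/2$. We construct unfavorable laws that depend on $n$, and pass to one fixed law by a standard Baire category argument.

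Let $\mathcal G\subset\mathcal F_{q,\alpha}$ be the set of laws $F$ with a finite moment of order $q$, with $\int g\,dF=0$, and with
$$F([a,b])\le(b-a)^\alpha\qquad\text{for }-1<a\le b<1.\tag{9}$$
This set is nonempty, and it is complete for the distance $\int(1+|x|^q)\,d|F-F'|$.

Call $F_0\in\mathcal G$ a *base law* if its support is compact and does not contain $0$, and if (9) holds with a constant factor smaller than one on the right. Base laws are dense in $\mathcal G$. Indeed, restrict $F$ to $\{1/k\le|x|\le k\}$. Add masses at $\pm1$, tending to zero with $k$, so that $g$ has integral zero and the total mass exceeds one. Then normalize.

Write $\Pi_x$ for the unit mass at $x$. A *perturbation* of a base law $F_0$ is a sequence
$$F_n=(1-\pi-\kappa-\pi')F_0+\pi\,\Pi_y+\kappa\,\mathrm{Unif}(0,t/2)+\pi'\,\Pi_{-1},\qquad \pi'=\frac{\tau}{1-\tau}\Big(\pi y+\frac{\kappa t}4\Big),$$
where $y\to\infty$ and $\pi y^q\to0$, and where either $\kappa=0$, or $t\to0$ and $\kappa=(t/2)^\alpha$.

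Then $\int g\,dF_n=0$ and $F_n\to F_0$ in the above distance. Moreover, $F_n$ satisfies (9) for large $n$. The uniform component satisfies it alone. An interval meeting both this component and the support of $F_0$ has length bounded below, so the factor smaller than one absorbs the mass $\kappa$.

**Lemma 5.4.** *Fix a scheme, a design, $\beta^*$, a model $\mathcal M$ and $c_0>0$. Suppose that every base law has a perturbation such that $\mathbb P_{F_n}[\langle D\rangle<0]>c_0$ for infinitely many $n$. Then the scheme is not consistent on $\mathcal F_{q,\alpha}$.*

*Proof.* For fixed $n$, the map $F\mapsto\mathbb P_F[\langle D\rangle<0]$ is continuous on $\mathcal G$. For every $k$, the set of laws for which this probability exceeds $c_0$ at some $n\ge k$ is therefore open. It is dense by hypothesis. By Baire's theorem, some law belongs to all these sets. ∎

We now fix a base law $F_0$ and put $h_0=\int h\,dF_0$. Constants may depend on $F_0$. Call observation $i$ an *outlier* if $\varepsilon_i=y$. Let $\varepsilon_i^\circ=\varepsilon_i\mathbb 1_{\varepsilon_i\ne y}$ and $W_{\mathcal A}^\circ=\mathrm{av}_{\mathcal A}[g(\varepsilon_i^\circ)X_i]$. Under $F_n$, the variables $\varepsilon_i^\circ$ are uniformly bounded, and
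$$\mathbb E[g(\varepsilon^\circ)]=-\pi g(y),\qquad \mathbb E\|W_{\mathcal V}\|^2\le C(1+\pi y^2)/n.\tag{10}$$
In each step below, limits are taken along the subsequence chosen in that step.

**Step 1: condition (1) is necessary.** This step is valid for every $\tau$. It uses outliers too rare to be observed, as in Bahadur and Savage (1956).

Suppose that $\lambda_n=mn^{2/q-2}\to\infty$ along a subsequence. Take $p=1$, $X_i=1$, $\beta^*=0$, $\mathcal M=\{1\}$, and
$$\kappa=0,\qquad y=n^{1/q},\qquad \pi=\lambda_n^{-1/4}/n.$$
With probability tending to one there is no outlier, and we condition on this event. The errors are then i.i.d., bounded and bounded away from zero. We have $\mathbb E\xi=-\mu$, where $\mu=\pi g(y)/(1-\pi)$ satisfies $\mu\to0$ and $m\mu^2\to\infty$. Hence $W_I/\mu\to-1$ in mean square for $I=\mathcal A,\mathcal V$.

On a fixed neighborhood of zero,
$$\ell_I(\delta)=-W_I\delta+\tfrac12\,\mathrm{av}_I[h(\varepsilon_i)]\,\delta^2,$$
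and $\mathrm{av}_I[h(\varepsilon_i)]\to h_0$ in probability. Thus $D/\mu^2\to-1/(2h_0)$ in probability. All splits are regular here, and (6) gives uniform integrability, so the convergence also holds in mean. Consequently $\mathbb P[\langle D\rangle<0]\to1$, and Lemma 5.4 applies.

**Step 2: the condition $L=O(m^q)$ is necessary.** We construct a design in which an outlier of a suitable size favors the wrong model wherever it falls.

Let $T$ be a sum of $s$ independent uniform signs, with $s$ so large that $(1-2\tau)\mathbb E|T|>1$. Let the design run periodically through the $2^s$ points $x=(\sigma,1)$, $\sigma\in\{-1,1\}^s$. Take $\beta^*=(1,\dots,1,0)$ and let $\mathcal M$ be the full model. Put
$$f(u)=\int\big(\rho(e-u)-\rho(e)\big)\,dF_0(e),\qquad R(\delta)=2^{-s}\sum_xf(x^\top\delta).$$
The function $R$ is strongly convex. For a design point $x_0$, a number $w>0$ and $\mathcal S\in\{\mathcal M^*,\mathcal M\}$, define
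$$\Psi_{\mathcal S}(w)=\max\big\{w\,x_0^\top\delta-R(\delta):\ \delta\text{ supported on }\mathcal S\big\},$$
and denote the maximizer by $d_{\mathcal S}(w)$. By symmetry, $\Psi_{\mathcal S}$ does not depend on $x_0$. The envelope theorem gives $\Psi_{\mathcal S}'(w)=x_0^\top d_{\mathcal S}(w)$. With $\Gamma=\Psi_{\mathcal M}-\Psi_{\mathcal M^*}\ge0$, we obtain
$$R(d_{\mathcal M}(w))-R(d_{\mathcal M^*}(w))=w\Gamma'(w)-\Gamma(w)=w^2\big(\Gamma(w)/w\big)'.\tag{11}$$

Take $x_0=(1,\dots,1)$. Then $d_{\mathcal M^*}(w)=(u,\dots,u,0)$, where $\mathbb E[Tf'(uT)]=sw$. This equation defines an increasing bijection between $u>0$ and $w>0$. We have $\Gamma(w)=0$ exactly when the first-order condition also holds in the last coordinate, that is, when $\mathbb E[f'(uT)]=w$. This is equivalent to
$$\mathbb E[(T-s)f'(uT)]=0.\tag{12}$$

Near zero, $f'(u)=h_0u$, so the left side of (12) equals $h_0su>0$ for small $u$. On the other hand, $f'(u)=u+(1-2\tau)|u|+O(1)$. The left side of (12) divided by $u$ thus tends to $s(1-(1-2\tau)\mathbb E|T|)<0$ as $u\to\infty$. Hence there are $0<w_1<w_2$ with $\Gamma(w_1)>0=\Gamma(w_2)$. By the mean value theorem, we can fix $w$ such that (11) equals $-d$, with $d>0$.

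Suppose that $L/m^q\to\infty$ along a subsequence. Take
$$\kappa=0,\qquad g(y)=wm,\qquad \pi=\big(m^q\min(L,m^2)\big)^{-1/2}.$$
Then $\pi m^q\to0$, $\pi L\to\infty$ and $\pi m^2\to\infty$. Let $\nu$ be the number of outliers in $\mathcal A$. It is binomial with mean $m\pi\to0$ and is independent of $\mathcal A$. We claim that
$$\mathbb E\big[|D+d\nu|\,\mathbb 1_{\rm regular}\big]=o(m\pi).\tag{13}$$

We have $\|W_{\mathcal A}\|\le\|W_{\mathcal A}^\circ\|+C\nu$ and $\mathbb E[\nu^2\mathbb 1_{\nu\ge2}]\le2m^2\pi^2$. By (6) and (10), the event $\{\nu\ne1\}$ contributes to (13) at most
$$C\big(1/m+m^2\pi^2+\pi m^2/n\big)=o(m\pi).$$

Now condition on $\nu=1$, and let $x_0$ be the design point of the outlier. The law of the other training errors tends to $F_0$ in total variation, and $W_{\mathcal A}^\circ$ and $W_{\mathcal V}$ tend to zero in mean square. For $I=\mathcal A,\mathcal V$, the quantity $\ell_I(\delta)+W_I^\top\delta$ is an average of terms in $[0,C\|\delta\|^2]$. By (4), it tends to $R(\delta)$ in probability. Therefore
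$$\ell_{\mathcal A}(\delta)+w\,x_0^\top\delta\to R(\delta),\qquad \ell_{\mathcal V}(\delta)\to R(\delta)$$
in probability, and locally uniformly by convexity. The training minimizers approach $d_{\mathcal M^*}(w)$ and $d_{\mathcal M}(w)$, so $D\to-d$ in probability. On regular splits, (6) gives $|D|\le C(1+\|W_{\mathcal V}\|^2)$, which is uniformly integrable. This proves (13).

Let $k_i$ be the number of training sets containing $i$. It is binomial with parameters $B$ and $m/n$, and $\sum_ik_i=Bm$. Conditioning on the splits gives $\mathbb E\langle\nu\rangle=m\pi$ and
$$\mathrm{Var}\langle\nu\rangle\le\frac{\pi}{B^2}\sum_{i\le n}\mathbb Ek_i^2\le\frac{2\pi m^2}L=o(m^2\pi^2).$$
Together with (13), this shows that $\langle D\rangle/(m\pi)\to-d$ in probability. Lemma 5.4 applies.

**Step 3: condition (2) is necessary.** By the first two steps, we may assume (1) and $L=O(m^q)$. If (2) fails, then
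$$\lambda_n=m^{-2\alpha}L^{(2+2\alpha)/q-1}\to\infty$$
along a subsequence. Let $X_i=(x_i,z_i)$ run periodically through the six points
$$\pm(1,0),\qquad\pm(2,1),\qquad\pm(1,-2).$$
Take $\beta^*=(1,0)$, $\mathcal M=\{1,2\}$, and
$$t=\lambda_n^{-1/(4+4\alpha)}\frac{L^{1/q}}m,\qquad \kappa=(t/2)^\alpha,\qquad \pi=\frac1L,\qquad g(y)=2h_0tm,\qquad \phi=\frac{(1-2\tau)\kappa t}{12}.$$
Then $t\to0$, $\pi y^q\to0$, and
$$\phi^2m^2/L=c\,\lambda_n^{1/2}\to\infty.\tag{14}$$
In particular $y\to\infty$, so these parameters define a perturbation.

On the ball $\|\delta-(t,0)\|\le t/5$, the value $X_i^\top\delta$ has the sign of $x_i$ and its modulus lies in $(t/2,3t)$. For large $n$, no error has its modulus in this interval. The signs of the residuals are thus constant on the ball, and there
$$\ell_I(\delta)=\text{const}-\widetilde W_I^\top\delta+\tfrac12\,\delta^\top Q_I\delta,\tag{15}$$
where
$$\tilde h_i=h(\varepsilon_i-tx_i),\qquad \widetilde W_I=\mathrm{av}_I[\tilde h_i\varepsilon_iX_i],\qquad Q_I=\mathrm{av}_I[\tilde h_iX_iX_i^\top].$$
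Define $\widetilde W_{\mathcal A}^\circ=\mathrm{av}_{\mathcal A}[\tilde h_i\varepsilon_i^\circ X_i]$.

The weight $\tilde h_i$ differs from $h(\varepsilon_i)$ only when $x_i>0$ and $\varepsilon_i\in(0,t/2)$. In that case it is larger by $2(1-2\tau)$. Hence $\mathbb E[\tilde h_i\varepsilon_i]=6\phi\,\mathbb 1_{x_i>0}$, and the average of $\mathbb E[\tilde h_i\varepsilon_i]X_i$ over one period is
$$\overline W=\phi\,(4,-1).$$
The same holds with $\varepsilon_i^\circ$ in place of $\varepsilon_i$, since the six points sum to zero. The nonzero second coordinate is what favors the irrelevant variable.

The products $x_iz_i$ sum to zero over the three points with $x_i>0$, and also over the other three. The period average $\overline Q$ of $\mathbb E[\tilde h_i]X_iX_i^\top$ is therefore diagonal. It tends to $h_0\,\mathrm{diag}(2,5/3)$. Put
$$Z=\|\widetilde W_{\mathcal A}^\circ-\overline W\|+\|\widetilde W_{\mathcal V}-\overline W\|+\|Q_{\mathcal A}-\overline Q\|+\|Q_{\mathcal V}-\overline Q\|+\|W_{\mathcal A}^\circ\|+\|W_{\mathcal V}\|.$$
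Then $\mathbb EZ^2\le C/m$. For the averages of bounded terms, and for the conditional mean of $\widetilde W_{\mathcal V}$ given the split, this follows from (4). By (1), the conditional variances of $\widetilde W_{\mathcal V}$ and $W_{\mathcal V}$ are at most
$$C(1+\pi y^2)/n\le Cn^{2/q-2}\le C/m.$$

On a regular split without a training outlier, (6) gives $D\le CZ^2$. Consider now a regular split with exactly one training outlier, located at the point $(1,0)$. We show that
$$D\le-c\phi^2+CZ^2.\tag{16}$$
Let $\eta>0$ be a small constant. If $Z>\eta t$, then (6) gives $D\le C(t^2+Z^2)$, and (16) follows because $\phi\le t<Z/\eta$.

Suppose that $Z\le\eta t$. We have $\widetilde W_{\mathcal A}=\widetilde W_{\mathcal A}^\circ+(2h_0t,0)$. The minimizers of the quadratic (15) for $I=\mathcal A$, on the first axis and on the plane, are respectively
$$(t',0)+O(Z)\quad\text{and}\quad\big(t',-\phi/\overline Q_{22}\big)+O(Z),\qquad t'=\frac{2h_0t+4\phi}{\overline Q_{11}}=t(1+o(1)).$$
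For small $\eta$ and large $n$, both lie in the interior of the ball. By convexity they equal $\delta_*$ and $\delta_{\mathcal M}$. In particular $\Delta_2=-\phi/\overline Q_{22}+O(Z)$. Subtracting their first normal equations gives
$$\Delta_1=-\frac{Q_{\mathcal A,12}}{Q_{\mathcal A,11}}\,\Delta_2=O(Z|\Delta_2|).$$
The gradient $Q_{\mathcal V}\delta_*-\widetilde W_{\mathcal V}$ has first coordinate $O(t)$ and second coordinate $\phi+O(Z)$. Hence (15) for $I=\mathcal V$ gives
$$D=\phi\Delta_2+\tfrac12\overline Q_{22}\Delta_2^2+O(Z|\Delta_2|)=-\frac{\phi^2}{2\overline Q_{22}}+O(Z\phi+Z^2),$$
which proves (16).

Let $E_n$ be the event that the union of the training sets contains exactly one outlier $i$, and that $X_i=(1,0)$ and $k_i\ge Bm/(2L)$. The Paley–Zygmund inequality gives
$$\mathbb P\Big[k_i>\frac{Bm}{2n}\Big]\ge\frac{(\mathbb Ek_i)^2}{4\,\mathbb Ek_i^2}\ge\frac L{8n}.$$
Since $k_i$ is an integer, the event on the left implies $k_i\ge\frac12\max(1,Bm/n)=Bm/(2L)$. Summing over the possible indices $i$, we get
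$$\mathbb P[E_n]\ge\lfloor n/6\rfloor\,\frac L{8n}\,\pi(1-\pi)^L\longrightarrow\frac1{48e}.$$
On $E_n$, when all splits are regular,
$$\langle D\rangle\le-c\,\phi^2\frac m{2L}+C\langle Z^2\rangle .$$
Since $\langle Z^2\rangle=O_{\mathbb P}(1/m)$, relation (14) yields $\liminf\mathbb P[\langle D\rangle<0]\ge1/(48e)$. This bound does not depend on $F_0$, so Lemma 5.4 applies with $c_0=1/200$. ∎

### 5.4 Proofs of Corollary 3.1 and Proposition 3.1

**Proof of Corollary 3.1.** Since $L\ge m\to\infty$, condition (2) requires $\theta\ge1$, which is the inequality in (i). When it holds, $B=1$ and $m=\lfloor n^{2-2/q}\rfloor$ satisfy (H3), (1) and (2).

If $B\ge n/m$, then $L=n$. Conditions (1) and (2) then require $\theta(2-2/q)\ge1$, which is the inequality in (ii). When it holds, take the same $m$ and $B=\lceil n/m\rceil$.

For (iii), apply (i) with $\alpha$ so small that $(2+2\alpha)/(1+2\alpha)>q$. ∎

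**Proof of Proposition 3.1.** Necessity is Step 1 above. Conversely, assume (1). Lemma 5.3 with $L=m$ gives $W_{\mathcal A}=o_{\mathbb P}(1)$ and $\sqrt m\,W_{\mathcal V}=o_{\mathbb P}(1)$. For $\tau=1/2$ we have $G=\|W_{\mathcal V}\|+\gamma\|W_{\mathcal A}\|$, so $mG^2=o_{\mathbb P}(1)$. The rest of Section 5.2 applies unchanged. ∎

### 5.5 Proof of Theorem 3.2

Put $J(x)=\int_x^\infty U(u)u^{-2}\,du$. Since $U$ is nondecreasing, $J(x)\ge U(x)/x$. By Fubini's theorem, $xJ(x)$ lies between $\mathbb E\min(\xi^2,x|\xi|)$ and twice this quantity. As $c|\varepsilon|\le|\xi|\le2|\varepsilon|$, condition (3) is equivalent to the existence of $K$ such that
$$J(x)\le K\,U(x)/x\qquad\text{for all }x\ge1.\tag{17}$$

The function $U(x)/x^2$ is continuous and decreases from $1$ to $0$. For $k\ge2$, define the classical norming constants $a_k$ by $kU(a_k)=a_k^2$. They increase to infinity, and $a_k^2/k$ is nondecreasing.

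**Sufficiency.** Relation (17) says that $xJ'(x)\le-J(x)/K$. Therefore $J(\lambda x)\le\lambda^{-1/K}J(x)$ for $\lambda,x\ge1$. Moreover, $J(a_k)/K\le a_k/k\le J(a_k)$ for large $k$, and $a_N/a_m\ge\sqrt{N/m}\to\infty$. Hence
$$a_m/m\to0,\qquad a_N/N=o(a_m/m).$$
For a set $I$ of size $k$, clipping $\xi_i$ at $\pm a_k$ and centering both parts gives
$$\mathbb E\|W_I\|\le C\Big(\sqrt{U(a_k)/k}+\mathbb E(|\xi|-a_k)_+\Big)\le C\big(a_k/k+J(a_k)\big)\le Ca_k/k.$$
Thus (7) excludes the models $\mathcal M\not\supseteq\mathcal M^*$. Since $\omega(0+)=0$, we also have $G=o_{\mathbb P}(a_m/m)$.

Fix $\eta\in(0,1)$ and put $x=\eta a_m$. By (17),
$$\frac{mU(x)}{x^2}\ge\frac{mJ(a_m)}{K\eta a_m}\ge\frac1{K\eta}.$$
Lemma 5.2 gives $\mathbb P[|v^\top W_{\mathcal A}|\le\eta a_m/m]\le C\sqrt\eta+o(1)$. As $\eta$ is arbitrary, Lemma 5.1 excludes the models $\mathcal M\supsetneq\mathcal M^*$.

**Necessity.** Suppose that (17) fails. We claim that for every integer $K\ge2$ there is an even $m\ge K$ such that
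$$\frac{a_{Km}}{Km}>\frac{a_m}{2m}.\tag{18}$$
Otherwise, for some $K$, the reverse inequality holds for all even $m\ge K$ and can be iterated. Since $U(u)/u^2\le1/k$ for $u\ge a_k$, this gives
$$J(a_m)\le\sum_{j\ge0}\frac{a_{K^{j+1}m}}{K^jm}\le K\,\frac{a_m}m.$$
For $a_m\le x\le a_{m+2}$ we would get $J(x)\le2Kx/(m+2)\le2KU(x)/x$. Then (17) would hold with some constant, a contradiction.

Take $p=1$, $\beta^*=0$ and $\mathcal M=\{1\}$. For the moment, let the $X_i$ be independent uniform signs. Then $W_{\mathcal A}$ and $W_{\mathcal V}$ are independent and symmetric. For a pair $(K,m)$ satisfying (18), use training size $m$ and validation size $N=j_0Km$, where $j_0$ is a fixed integer. If $j_0$ is large, Lemma 5.2 gives $\mathbb P[N|W_{\mathcal V}|\le a_{Km}]\le Cj_0^{-1/2}\le1/2$. By (18), for either sign,
$$\mathbb P\Big[\pm W_{\mathcal V}>\frac{a_m}{2j_0m}\Big]\ge\frac14.\tag{19}$$

Next, $mW_{\mathcal A}$ has the law of $S-S'$, where $S$ and $S'$ are independent sums of $m/2$ terms $X_i\xi_i$. Truncation and Chebyshev's inequality give
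$$\mathbb P[|S|>a_m]\le\frac m2\,\frac{U(a_m)}{a_m^2}=\frac12.$$
Divide $[-a_m,a_m]$ into $\lceil2/\eta\rceil$ equal intervals. By the Cauchy–Schwarz inequality, $S$ and $S'$ fall in the same interval with probability at least $1/(4\lceil2/\eta\rceil)$. Also $\mathbb P[W_{\mathcal A}=0]\to0$ by Lemma 5.2. Therefore, as $K\to\infty$,
$$\mathbb P\big[0<|W_{\mathcal A}|\le\eta a_m/m\big]\ge\frac1{4\lceil2/\eta\rceil}-o(1).\tag{20}$$

The estimate $\delta_{\mathcal M}$ has the sign of $W_{\mathcal A}$ and satisfies $|\delta_{\mathcal M}|\le C|W_{\mathcal A}|$. Moreover $D\le-W_{\mathcal V}\delta_{\mathcal M}+\delta_{\mathcal M}^2$. Fix $\eta$ with $C\eta<1/(2j_0)$. Then (19) and (20) give $\mathbb P[D<0]\ge c$ for all large $K$.

Let $K\to\infty$ along a sequence for which the sample sizes $n=m+N$ increase strictly. Put $m_n=\lfloor\sqrt n\rfloor$ for all other $n$. This scheme satisfies (H3). By the reverse Fatou lemma,
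$$\mathbb E\Big[\limsup_n\ \mathbb P\big[D<0\mid (X_i)_{i\ge1}\big]\Big]\ge c.$$
The scheme therefore fails for some deterministic sequence of signs, and every such design satisfies (H2). ∎
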